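\documentclass{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,paralist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Sigc}{\Sigma_{\mathrm{c}}}
\newcommand{\Sigu}{\Sigma_{\mathrm{uc}}}
\newcommand{\ms}{\mathsf{s}}
\newcommand{\ma}{\mathsf{a}}
\newcommand{\mb}{\mathsf{b}}
\newcommand{\step}[1]{\par\noindent$\blacktriangleright$~\emph{#1}}
\newcommand{\case}[1]{\par\noindent$\triangleright$~\emph{#1}}

\begin{document}
\title{Streett/Rabin Supervisor Synthesis is a Rabin Game, and $l+2$ Memory States Suffice for $l$ Plant Pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}
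\maketitle

\begin{abstract}
We study supervisory control under full observation for a deterministic automaton with $l$ Streett pairs for the plant and $k\geq1$ Rabin pairs for the specification. Majumdar and Schmuck reduced this problem to an obliging game, and from there to an exponentially larger parity game. We reduce it to an ordinary Rabin game that has exactly $l+k$ pairs and is only $O(l+1)$ times as large as the automaton. A linear reduction exists in the opposite direction. We further show that every solvable instance has a supervisor that uses at most $l+2$ memory states besides the state of the automaton, regardless of $k$ and of the size of the automaton. This bound is exact for all $l,k\geq1$.
\end{abstract}

\section{Introduction}

A \emph{supervisor} for a discrete-event system observes the events generated by a plant and disables some of them in order to meet a specification \cite{RW87}. Thistle and Wonham developed this theory for processes that run forever \cite{TW94,Thistle95}. There the plant comes with a liveness \emph{assumption}, and the supervisor has two duties. Every closed-loop run that satisfies the assumption must satisfy the specification. In addition, the supervisor must be \emph{non-conflicting}: after any finite run, the plant must still be able to satisfy the assumption.

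Majumdar and Schmuck \cite{MS} showed that these two duties form an \emph{obliging game} in the sense of Chatterjee, Horn and L\"oding \cite{CHL}. Their input is a deterministic automaton with $n$ states and controllable events $\Sigc$. It carries the assumption as $l$ Streett pairs and the specification as $k$ Rabin pairs. They arrive at a parity game with
\[
 n\,2^{|\Sigc|}\,(l+k)^2\,(l+k)!\,2^{O(l)}
\]
states, and they state a memory bound of $2(l+k)2^{O(l)}$ for the supervisor. Hausmann and Piterman \cite{HP24} later improved the solution of obliging games. For the conditions considered here and a game graph with $n'$ vertices, they obtain memory $O(n'(l+k))$ and time $((l+k)!)^6$ times a polynomial. The ordinary game behind their algorithm is exponentially large and is solved implicitly.

This leaves open how much the non-conflicting requirement really costs. Without it, one would solve the Rabin game with $l+k$ pairs that expresses ``assumption implies specification'', and no memory would be needed. We determine the cost in the setting of \cite{MS}, that is, for a fully observed deterministic automaton with $k\geq1$.

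First, supervisor synthesis reduces to a Rabin game with the \emph{same} number $l+k$ of pairs, on a graph that is $O(l+1)$ times as large as the automaton (Thm.~\ref{thm:game}). Conversely, every Rabin game with $l+k$ pairs reduces to a supervisory problem of linear size with these parameters (Prop.~\ref{prop:converse}). The first reduction also applies to arbitrary obliging games with $d$ strong Rabin pairs and $l$ weak Streett pairs. There it keeps $d$ pairs and enlarges the graph by a factor $O(d+l)$.

Second, $l+2$ memory states, in addition to the state of the automaton, always suffice. For all $l,k\geq1$ this many can be necessary (Thm.~\ref{thm:memory}). The absence of $k$ from this bound is specific to supervisory control, where the assumption occurs in both duties. In general obliging games, the memory cannot be bounded in terms of the weak condition (Rem.~\ref{rem:obliging}).

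\smallskip
\textit{Other Related Work:}
Supervisor synthesis and Rabin games are both NP-complete \cite{MS,EJ}, so some polynomial reduction between them exists. That argument gives no control over the number of pairs, which governs the running time. For terminating processes, Hausmann, Jha and Piterman \cite{HJP23} gave a compact reduction to B\"uchi games. Non-conflicting GR(1) synthesis is treated in \cite{MPS}. The recent algorithms of \cite{HJP26} for Emerson--Lei games can be applied to the Muller game of \cite{CHL}, which is another way to speed up synthesis. We therefore regard the running time in Sec.~\ref{sec:algorithm} as a by-product of our two theorems.

Our proofs borrow several ideas. From \cite{CHL} we take the device of letting the plant hand its move to the controller, and that of storing a colour until progress is made. Letting the opponent select the obligation to be tracked is standard for alternating automata. The nested components in Prop.~\ref{prop:complete} are those behind Rabin measures \cite{KK}, and the plans in Lem.~\ref{lem:schemes} are the witnesses of \cite{HP24}. The inductions in Sec.~\ref{sec:memory} are in the style of \cite{Zielonka}. The transient schemes used there play a role similar to the inner fixed points of \cite{MPS}, which go back to Thistle and Wonham.

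\section{Preliminaries}

\noindent\textit{Graphs.}
We write $[i;j]=\{i,\dots,j\}$. All graphs are finite and directed. A \emph{loop} is the vertex set of a closed walk with at least one edge. A \emph{bottom component} is a strongly connected component that no edge leaves. It may be a single vertex without edges. Every vertex \emph{reaches} itself. The subgraph of $H$ induced by $F$ is $H[F]$.

\smallskip
\noindent\textit{Finite State Machines.}
A machine $M=(X,\Sigma,\delta,x_0)$ has a partial transition function $\delta:X\times\Sigma\rightharpoonup X$. Its events are partitioned into controllable and uncontrollable ones, $\Sigma=\Sigc\,\dot\cup\,\Sigu$. We let $n=|X|$, and we let $m$ be the number of states plus the number of transitions. A \emph{run} is a finite or infinite sequence $x_0\sigma_0x_1\sigma_1\dots$ with $x_{j+1}=\delta(x_j,\sigma_j)$.

\smallskip
\noindent\textit{Acceptance Conditions.}
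A set $Y$ \emph{satisfies} a pair $\langle G,R\rangle$ if $Y\cap G\neq\emptyset$ and $Y\cap R=\emptyset$. A list of pairs, read as a \emph{Rabin} condition, accepts the sets that satisfy some pair. Read as a \emph{Streett} condition, it accepts the sets that satisfy no pair. An infinite sequence is judged by the set of states that it visits infinitely often. In a given graph, a loop accepted by a Streett condition can be found in polynomial time if one exists \cite{EL}.

\smallskip
\noindent\textit{Games.}
A game graph has an initial vertex and no dead ends. Each vertex belongs to player~0 (she) or player~1 (he), who selects the next edge. In a \emph{Rabin game}, player~0 wins the plays accepted by a Rabin condition over the vertices. If she has a winning strategy, then she has a memoryless one \cite{EJ}. An \emph{obliging game} has a strong and a weak condition. A strategy of player~0 is \emph{gracious} if all its infinite plays fulfill the strong condition, and each of its finite plays extends to one of its infinite plays that fulfills the weak condition.

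\section{The Supervisor Synthesis Problem}

\subsection{Problem Statement}

An \emph{instance} $(M,\Sc,\Wc)$ consists of a machine, a Rabin condition $\Sc=(\langle G_c,R_c\rangle)_{c\in[1;d]}$ with $d\geq1$, and a Streett condition $\Wc=(\langle A_i,B_i\rangle)_{i\in[1;l]}$, both over $X$. The indices $c$ are called \emph{colours}, and ``pair $c$'' always refers to $\Sc$. A set of states or an infinite run is \emph{good} if $\Sc$ accepts it, and \emph{fair} if $\Wc$ accepts it.

A \emph{supervisor} is a map $f:\Sigma^*\to\Gamma$, where $\Gamma=\{\gamma\mid\Sigu\subseteq\gamma\subseteq\Sigma\}$. A run is \emph{consistent} with $f$ if $\sigma_j\in f(\sigma_0\dots\sigma_{j-1})$ for all $j$.

\begin{problem}\label{prob}
Given $(M,\Sc,\Wc)$, decide whether there is a supervisor $f$ s.t.
\begin{compactenum}[(i)]
\item every infinite consistent run is good, and
\item every finite consistent run is a prefix of a fair infinite consistent run.
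\end{compactenum}
If so, construct one. We call such an $f$ a \emph{solution}.
\end{problem}

An instance is \emph{supervisory} if $d=l+k$ with $k\geq1$, and $\langle G_i,R_i\rangle=\langle A_i,B_i\rangle$ for all $i\in[1;l]$. The first $l$ pairs are the \emph{plant pairs}, and the other $k$ form the specification. In this case, (i) says that every fair consistent run satisfies the specification, and (ii) is the non-conflicting requirement. Note that (ii) also makes the closed-loop behaviour non-empty. So this is the synthesis problem for a Streett/Rabin supervisor synthesis automaton in \cite[Sec.~III]{MS}.

A supervisor has \emph{memory $r$} if it is computed along every run by a set $Z$ of at most $r$ memory states, with an initial value, an update $X\times Z\times\Sigma\to Z$, and an output $X\times Z\to\Gamma$. Its \emph{closed-loop graph} has the reachable pairs $(x,z)$ as vertices, and one edge for each event that is both enabled and defined.

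\subsection{Graph Representations of Closed Loops}

We will work with pieces of closed loops, which may be non-deterministic and may stop in designated states. An \emph{$M$-graph} has vertices $v$ labelled by states $p(v)$ and edges labelled by events, s.t.\ $v\xrightarrow{\sigma}w$ implies $p(w)=\delta(p(v),\sigma)$. A loop $K$ is good (resp.\ fair) if $p(K)$ is.

\begin{definition}
Let $Y,T\subseteq X$ be disjoint. A \emph{$(Y,T)$-scheme} is an $M$-graph with two kinds of vertices. For each $x\in T$ there is one \emph{exit}, which has label $x$ and no outgoing edge. The remaining \emph{inner} vertices have label set exactly $Y$. We require that
\begin{compactenum}[(S1)]
\item every inner vertex $v$ has an outgoing $\sigma$-edge for each $\sigma\in\Sigu$ defined at $p(v)$,
\item every loop is good, and
\item every vertex reaches an exit or a fair loop.
\end{compactenum}
The scheme is \emph{deterministic} if no vertex has two outgoing edges with the same event. It is \emph{transient} if it has no fair loop, and \emph{total} if $T=\emptyset$ and $x_0\in Y$. Its \emph{width} is the largest number of inner vertices with the same label.
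\end{definition}

\begin{lemma}\label{lem:schemes}
For every instance, the following are equivalent:
\begin{inparaenum}[(a)]
\item there is a solution,
\item there is a total scheme,
\item there is a solution that enables at most one controllable event at a time.
\end{inparaenum}
Moreover, a deterministic total scheme of width at most $r$ yields a solution with memory $r$.
\end{lemma}

\begin{proof}
The implication from (c) to (a) is trivial.
\step{(a)$\Rightarrow$(b):} A supervisor is a $\Gamma$-labelling of the tree $\Sigma^*$, and (i) and (ii) are expressible in monadic second-order logic over this tree. By Rabin's basis theorem \cite{Rabin}, a satisfiable formula of this logic has a model generated by a finite automaton. Hence some solution has finite memory. Its closed-loop graph satisfies (S1) by the definition of $\Gamma$. It satisfies (S2) because each loop is the set of recurring vertices of a consistent run, and (S3) because of (ii).
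\step{(b)$\Rightarrow$(c):} The supervisor keeps a vertex of the scheme, initially one labelled $x_0$. It also keeps a \emph{plan}, which is a fair infinite path from that vertex and exists by (S3). It enables $\Sigu$ and the next event of the plan. If that event occurs, it advances along the plan. Otherwise it follows an edge given by (S1) and selects a new plan. Every consistent run follows a path of the scheme, so (S2) gives (i). The current plan gives (ii).
\step{Memory:} Number the vertices with a common label by distinct elements of $Z=[1;r]$, and start at a vertex labelled $x_0$. At each vertex, enable $\Sigu$ and the events of its outgoing edges, and update the memory along the unique matching edge. By (S1), the consistent runs correspond exactly to the paths from the starting vertex. So (S2) and (S3) give (i) and (ii).
\end{proof}

An obliging game with a strong Rabin and a weak Streett condition is also an instance. Give every edge its own event, and make that event controllable iff the source belongs to player~0. The solutions in (c) then correspond to the gracious strategies.

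\subsection{A Simple Example}\label{sec:example}

For $l\geq1$, the machine $M_l$ has the states $x_0$ and $u_i,w_i$ for $i\in[1;l+1]$. Its controllable transitions are
\[
 x_0\xrightarrow{\alpha_0}w_1,\qquad x_0\xrightarrow{\alpha_i}u_i\quad(i\in[1;l+1]).
\]
Its uncontrollable transitions are $u_i\xrightarrow{\beta}x_0$ and $w_i\xrightarrow{\beta}x_0$ for $i\in[1;l+1]$, and $u_i\xrightarrow{\eta}w_{i+1}$ for $i\in[1;l]$. For $c\in[1;l+1]$ let
\[
 G_c=\{w_j\mid j\geq c\},\qquad R_c=\{u_j\mid j>c\}.
\]
This is a supervisory instance with $k=1$. Its specification is the B\"uchi condition that $w_{l+1}$ recurs.

Consider the supervisor that enables a single controllable event in $x_0$, namely $\alpha_j$ if the previous state was $w_j$, and $\alpha_0$ otherwise. On every infinite consistent run some $w_j$ recurs; take the largest such $j$. Each visit to $u_i$ comes two steps after a visit to $w_i$, so the run satisfies pair $j$. Moreover, if the plant from some point on chooses $\eta$ whenever it can, then $u_{l+1}$ recurs and the run is fair. Hence this supervisor is a solution. It has memory $l+2$, and Sec.~\ref{sec:lower} shows that no solution has less.

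\section{From Supervisor Synthesis to Rabin Games}

Throughout this section we fix an instance and a number $e\in[0;d]$ s.t.\ every good set that is not fair satisfies one of the pairs $1,\dots,e$. The choice $e=d$ is always valid. For supervisory instances we take $e=l$.

\subsection{The Game}

Player~0 proposes a run of $M$, and player~1 may interrupt it with uncontrollable events. We do not add fairness to the winning condition. Instead, we restrict the occasions on which a visit to $G_c$ is counted. Player~0 first searches for a fair loop and then commits to it. Once she has committed, player~1 may point to a visit of some $A_i$. She then gets at most one more visit counted until she reaches $B_i$ or he intervenes again.

\begin{definition}\label{def:game}
The game $\Gc$ has \emph{search modes} $\ms_c$ for $c\in[0;e]$, and \emph{committed modes} $\ma_i,\mb_i$ for $i\in[0;l]$. Put $B_0=X$. The game is played in rounds. Each round starts in a pair of a state and a mode, the first one in $(x_0,\ms_0)$. A round in state $x$ has four steps.
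\begin{compactenum}[(R1)]
\item In mode $\ms_c$, player~0 has three options. She may keep the mode. She may \emph{store} a colour $c'\in[1;e]$ with $x\in G_{c'}$, which sets the mode to $\ms_{c'}$. Or she may \emph{commit}, which \emph{credits} $c$ and sets the mode to $\ma_0$. In mode $\mb_i$ with $x\in B_i$, the mode becomes $\ma_0$.
\item If the mode is now committed, player~1 may \emph{challenge} with an $i\in[1;l]$ s.t.\ $x\in A_i$. This sets the mode to $\ma_i$.
\item If the mode is now $\ma_i$, player~0 may \emph{claim}. This credits every $c$ with $x\in G_c$ and sets the mode to $\mb_i$.
\item Player~1 either \emph{interrupts} or \emph{passes}. To interrupt, he picks an uncontrollable event $\sigma$ defined at $x$. This credits $c$ if the mode is $\ms_c$, and in all cases sets the mode to $\ms_0$. If he passes, player~0 picks any event $\sigma$ defined at $x$, and loses if there is none. The next round starts in $\delta(x,\sigma)$.
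\end{compactenum}
Crediting $0$ has no effect. Player~0 wins if, for some $c\in[1;d]$, the colour $c$ is credited infinitely often and $R_c$ is visited finitely often.
\end{definition}

To obtain a game graph, we use one vertex for each state, mode and step, and one losing sink. Each crediting choice passes through a marker vertex. There are constantly many markers per state and mode, since the event of an interrupt can be picked after the marker. The outcomes of storing and of challenging do not depend on the old mode, so each of these choices is routed through one auxiliary vertex per state. The $c$-th Rabin pair consists of the markers that credit $c$ and of the vertices whose state lies in $R_c$. There are $e+2l+3$ modes. Thus $\Gc$ has $O((e+l+1)n)$ vertices and $O((e+l+1)m)$ edges.

\subsection{Formal Reduction}

\begin{theorem}\label{thm:game}
An instance has a solution iff player~0 wins the Rabin game $\Gc$. In particular:
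\begin{compactenum}[(a)]
\item A supervisory instance reduces to a Rabin game with $l+k$ pairs, $O((l+1)n)$ vertices and $O((l+1)m)$ edges.
\item An obliging game with $d$ strong Rabin pairs and $l$ weak Streett pairs reduces to a Rabin game with $d$ pairs, $O((d+l)n)$ vertices and $O((d+l)m)$ edges.
\end{compactenum}
\end{theorem}

We prove the two directions separately. The first one shows why tracking a single request is enough: a memoryless strategy must answer every possible challenge inside one finite graph.

\begin{proposition}\label{prop:sound}
From a memoryless winning strategy $h$ of player~0 in $\Gc$, a total scheme can be computed in polynomial time.
\end{proposition}

\begin{proof}
The vertices of the scheme $H$ are the pairs $(x,q)$ in which a round starts in some play compliant with $h$. We put $p(x,q)=x$. Every round compliant with $h$ gives an edge, labelled by its event. Since $h$ is memoryless, any infinite concatenation of such rounds is a suffix of a compliant play, and so is won by player~0.
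\step{(S1):} Player~1 can interrupt with any defined uncontrollable event.
\step{(S2):} Repeat a closed walk forever. Then some $c$ is credited infinitely often, and the walk avoids $R_c$. A credit of $c$ either occurs in a state of $G_c$, or ends a stay in mode $\ms_c$ that began in a state of $G_c$. Hence the walk meets $G_c$ and is good.
\step{(S3):} Let $H^\circ$ contain the edges of those rounds in which player~1 passes, with or without a challenge. Every vertex has an outgoing edge in $H^\circ$, so every vertex reaches a bottom component $K$ of $H^\circ$, and $K$ is a loop. We show that $K$ is fair.

If player~1 always passes from a vertex of $K$, the play stays in $K$ and contains infinitely many credits. This is impossible if the mode remains a search mode, so some vertex of $K$ has a committed mode. No edge of $H^\circ$ leads from a committed mode to a search mode. Hence all modes in $K$ are committed.

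Now suppose that $(x,q)\in K$ with $x\in A_i$, and that $p(K)\cap B_i=\emptyset$. Starting in $(x,q)$, let player~1 challenge with $i$, never challenge again, and always pass. The play stays in $K$. The mode can change from $\ma_i$ to $\mb_i$, but can never leave $\mb_i$. So there is at most one further claim and no other credit. This contradicts the fact that $h$ is winning.
\end{proof}

\begin{proposition}\label{prop:complete}
If there is a total scheme $H$, then player~0 wins $\Gc$.
\end{proposition}

\begin{proof}
We decompose $H$, derive a strategy, and verify it.
\step{Decomposition.} We define a family of loops, called \emph{blocks}. The maximal loops of $H$ are blocks. For each block $C$, use (S2) to choose a pair $c_C$ satisfied by $p(C)$, with $c_C\leq e$ if $C$ is not fair. Choose a \emph{pivot} $g_C\in C$ with label in $G_{c_C}$. The maximal loops of $H[C\setminus\{g_C\}]$ are again blocks.

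If two distinct blocks intersect, then one of them is contained in the other and avoids the other's pivot. Hence:
\begin{compactenum}[(F1)]
\item If $C'\neq C$ and $g_{C'}\in C$, then $C'\subseteq C\setminus\{g_C\}$. In particular, distinct blocks have distinct pivots.
\item For every loop $K$ there is a block $C$ with $g_C\in K\subseteq C$, namely the smallest block that contains $K$.
\end{compactenum}
Call $g_C$ \emph{live} if it lies on a fair loop contained in $C$, and in that case fix such a loop $K_C$. By (S3) and (F2), every vertex reaches a live pivot. If $g_C$ is not live, then $C$ is not fair, so $c_C\leq e$.

\step{Strategy.} Player~0 keeps a vertex $v$ of $H$ whose label is the current state. On an interrupt she updates $v$ by an edge given by (S1). On a pass she selects an edge from $v$ and plays its event. The interrupts divide the play into \emph{phases}, each of which starts in mode $\ms_0$.

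In a search mode she acts as follows. If $v$ is a live pivot $g_C$, she commits, and we say that she commits \emph{to $C$}. If $v$ is a pivot $g_C$ that is not live, she stores $c_C$, provided that $C$ has more vertices than every block for which she has stored in this phase. Otherwise she keeps the mode. When asked to move, she follows a shortest path to a live pivot.

After committing to $C$, she stays in $K_C$ for the rest of the phase. She claims exactly when $v=g_C$ and claiming is allowed. In a mode $\ma_i$ she moves along a shortest path in $H[K_C]$ to $g_C$. In a mode $\mb_i$ she moves along a shortest non-empty path in $H[K_C]$ to a vertex labelled in $B_i$. Such a vertex exists. This is clear for $i=0$. For $i\geq1$, the challenge with $i$ was made at a vertex of $K_C$ labelled in $A_i$, and $K_C$ is fair.

\step{Finitely many interrupts.} In the last phase she reaches a live pivot, commits to some $C$, and claims in the same round. Suppose that some claim were the last one. The mode $\mb_i$ entered by it is eventually left, either by a challenge or by reaching $B_i$. From then on every mode has the form $\ma_j$, so she reaches $g_C$ and claims again. Hence there are infinitely many claims, and each of them credits $c_C$. As $p(C)$ avoids $R_{c_C}$, she wins.

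\step{Infinitely many interrupts.} The vertices of $H$ that recur form a loop $K$. By (F2), take a block $C$ with $g_C\in K\subseteq C$. Then $R_{c_C}$ is visited finitely often, and infinitely many phases stay in $C$ and visit $g_C$. It suffices to show that each such phase credits $c_C$.

By (F1), every other pivot visited in the phase belongs to a block $C'\subseteq C\setminus\{g_C\}$. A commitment to $C'$ would keep the rest of the phase away from $g_C$. So the first visit to $g_C$ occurs in a search mode. If $g_C$ is live, she commits and claims in that round, which credits $c_C$. Otherwise she stores $c_C$, because all the other blocks in question are smaller than $C$. For the same reason she does not overwrite it. It is then credited when she commits or when the phase ends.
\end{proof}

Thm.~\ref{thm:game} now follows from Lem.~\ref{lem:schemes}, the two propositions, and the existence of memoryless winning strategies in Rabin games.

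\subsection{The Converse Reduction}

\begin{proposition}\label{prop:converse}
Let $l\geq0$ and $k\geq1$. Every Rabin game with $l+k$ pairs can be transformed in linear time into a supervisory instance with $l$ plant pairs and $k$ specification pairs that has a solution iff player~0 wins the game.
\end{proposition}

\begin{proof}
Take two states $v^\circ,v^\bullet$ for each vertex $v$, and one more state $t$. The initial state is $v^\circ$ for the initial vertex $v$. Add uncontrollable transitions $v^\circ\to v^\bullet$, $v^\circ\to t$ and $t\to t$. For each edge $(v,w)$ add $v^\bullet\to w^\circ$, which is controllable iff $v$ belongs to player~0. Every transition has its own event. Both copies of $v$ inherit its memberships in the sets $G_c$ and $R_c$, while $t$ belongs only to $G_{l+1}$. Thus $\{t\}$ is good and fair.

A supervisor that enables the moves of a winning strategy satisfies (i). It also satisfies (ii), because $t$ remains reachable. Conversely, by (ii), a solution enables some transition after every finite consistent run. Selecting one of them defines a strategy. Its plays correspond to consistent runs that avoid $t$, and these are winning by (i).
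\end{proof}

\section{Supervisors with Optimal Memory}\label{sec:memory}

From now on the instance is supervisory. The scheme of Prop.~\ref{prop:sound} is non-deterministic, since challenges are not events of the plant. We now turn an arbitrary scheme into a deterministic one of small width.

\begin{theorem}\label{thm:memory}
If a supervisory instance with $l$ plant pairs has a solution, then it has one with memory $l+2$, and such a solution can be computed in polynomial time from any total scheme. For all $l,k\geq1$ there is a solvable supervisory instance with these parameters and $2l+3$ states that has no solution with memory $l+1$.
\end{theorem}

The upper bound has two parts. Pieces of the closed loop without a fair loop are governed by plant pairs alone, and need $l+1$ memory states. Each state is then charged at most one more memory state, at the moment when it is connected to a fair loop.

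\subsection{Operations on Schemes}

Let $H$ be a $(Y,T)$-scheme.

\smallskip
\noindent\textit{Cutting.}
For $D\subseteq Y$, we obtain $H/D$ by deleting all edges that leave vertices labelled in $D$, and merging these vertices into one exit per label. A path to an exit, or to and around a fair loop, either survives or meets $D$. So $H/D$ is a $(Y\setminus D,T\cup D)$-scheme. Cutting preserves determinism and transience, and does not increase the width.

\smallskip
\noindent\textit{Gluing.}
Let $H_1$ be a $(Y_1,T)$-scheme and $H_2$ a $(Y_2,T\cup Y_1)$-scheme. We glue $H_2$ onto $H_1$ by identifying each exit of $H_2$ with a vertex of $H_1$ that has the same label. No new loop arises, and the result is a $(Y_1\cup Y_2,T)$-scheme. Its width is the larger of the two widths. It is deterministic (resp.\ transient) if both parts are.

\smallskip
\noindent\textit{Splitting.}
Call $H$ \emph{connected} if its inner vertices form a loop. The two lemmas below are proved by induction on $|Y|$, where $Y=\emptyset$ is trivial. In the induction step we may assume that $H$ is connected. Indeed, let $C$ be a bottom component of the graph of inner vertices. Together with the exits, $C$ forms a $(p(C),T)$-scheme $H_C$. Either $H_C$ is connected, or it has a single inner vertex whose edges all lead to exits. In the latter case it is already deterministic, transient and of width one. The induction hypothesis applies to $H/p(C)$, and we glue the result onto the scheme obtained for $H_C$.

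\smallskip
\noindent\textit{Completing.}
Let $\bar H$ be the graph on $Y\cup T$ obtained from $H$ by merging vertices with equal labels. If $H$ is connected, then $Y$ is a loop of $\bar H$. We will give new vertices copies of selected edges of $\bar H$. Let $H'$ be an $M$-graph with label set $Y\cup T$. To \emph{complete} a vertex labelled $x\in Y$ \emph{into $H'$}, we consider each $\sigma\in\Sigu$ that is defined at $x$ and not yet used at this vertex, and add one $\sigma$-edge to a vertex of $H'$ labelled $\delta(x,\sigma)$. Such a vertex exists, since (S1) for $H$ gives $\delta(x,\sigma)\in Y\cup T$. Completing establishes (S1) and preserves determinism.

\subsection{The Upper Bound}

\begin{lemma}\label{lem:transient}
Let $H$ be a transient $(Y,T)$-scheme s.t.\ $Y$ meets $G_i$ for at most $r$ indices $i\in[1;l]$. Then there is a deterministic transient $(Y,T)$-scheme of width at most $r+1$.
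\end{lemma}

\begin{proof}
We use induction on $|Y|$ and assume that $H$ is connected. Then $Y$ is not fair, so it satisfies a plant pair $i$. Let $D=Y\cap G_i\neq\emptyset$. The set $Y\setminus D$ meets at most $r-1$ of $G_1,\dots,G_l$. So the induction hypothesis, applied to $H/D$, gives a deterministic transient $(Y\setminus D,T\cup D)$-scheme $H'$ of width at most $r$.

For $x\in T\cup D$, let $\hat x$ be the exit of $H'$ labelled $x$. For $x\in Y\setminus D$, let $\hat x$ be a fresh vertex labelled $x$. The vertices $\hat x$ with $x\in Y$ are inner in the new scheme. As $H$ is transient, every $x\in Y$ reaches $T$ in $\bar H$. Let $x\xrightarrow{\sigma}y$ be the first edge of a shortest such path. Add the edge $\hat x\xrightarrow{\sigma}\hat y$, and complete $\hat x$ into $H'$.

The result is deterministic and has width at most $r+1$. Every vertex reaches some $\hat x$, and from there an exit in $T$. A loop with a label in $D$ satisfies pair $i$, because all its labels lie in $Y$. So it is good and not fair. Now consider a closed walk without a label in $D$. It cannot pass from an inner vertex of $H'$ to a fresh vertex. It also cannot consist of fresh vertices only, since the edges between them decrease the distance to $T$. Hence it lies in $H'$, and again it is good and not fair.
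\end{proof}

\begin{lemma}\label{lem:compress}
If there is a $(Y,T)$-scheme $H$, then there is a deterministic $(Y,T)$-scheme of width at most $l+2$.
\end{lemma}

\begin{proof}
Again we use induction on $|Y|$ and assume that $H$ is connected. By (S2), $Y$ satisfies some pair $c$. If $Y$ is not fair, we choose $c\leq l$. Fix a state $g\in Y\cap G_c$. We will use that
\begin{equation}\label{eq:good}
 \text{every subset of $Y$ that meets $G_c$ is good.}
\end{equation}

\step{Separating a transient part.} We construct a set $N$ with $g\in N\subseteq Y$, a transient $(N\setminus\{g\},\{g\})$-scheme $H_0$, and a deterministic $(Y\setminus N,T\cup N)$-scheme $H_1$ of width at most $l+2$. Initially, $N=\{g\}$, the scheme $H_0$ is a single exit, and $H_1$ comes from the induction hypothesis for $H/\{g\}$.

Let $U$ be the set of inner vertices of $H_1$ that reach neither a fair loop nor an exit in $T$. Every edge from $U$ leads to $U$ or to an exit in $N$. So $U$ and these exits form a transient $(p(U),N)$-scheme. If $U\neq\emptyset$, we glue this scheme onto $H_0$, replace $H_1$ by $H_1/p(U)$, add $p(U)$ to $N$, and repeat. As $N$ grows, this ends with $U=\emptyset$. By Lem.~\ref{lem:transient}, we may then assume that $H_0$ is deterministic and has width at most $l+1$.

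Let $H'$ be obtained from $H_0$ by adding isolated exits for $T$ and gluing on $H_1$. This is a deterministic $(Y\setminus\{g\},T\cup\{g\})$-scheme of width at most $l+2$. We denote its exit labelled $g$ by $\hat g$. It has two further properties:
\begin{compactenum}[(P1)]
\item Each state in $N$ labels at most $l+1$ vertices, and all of them reach $\hat g$.
\item Every other vertex reaches a fair loop or an exit in $T$.
\end{compactenum}

\step{Turning $\hat g$ into an inner vertex.} There are three cases.

\case{Case 1: Some edge of $\bar H$ leaves $N$.} Since $Y$ is a loop of $\bar H$, there is a path from $g$ to a state outside $N$. Take a shortest one. Its intermediate states are distinct members of $N\setminus\{g\}$. Add a copy of this path that starts in $\hat g$, has fresh intermediate vertices, and ends in a vertex of $H'$. Complete $\hat g$ and the fresh vertices into $H'$.

By (P1), the width is at most $l+2$. A fresh vertex can be entered only from its predecessor on the path. So every closed walk lies in $H'$ or contains $\hat g$, and (S2) follows from \eqref{eq:good}. The new path, (P1) and (P2) give (S3).

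\smallskip
In the remaining cases no edge of $\bar H$ leaves $N$. Then $N=Y$, and no edge of $H$ enters an exit. We use the following construction for a loop $F$ of $\bar H$ and a \emph{root} vertex labelled $y\in F$. An \emph{$F$-fan} is a copy of a spanning tree of $\bar H[F]$ directed away from $y$, in which all vertices except the root are fresh. In addition, every leaf receives one \emph{return edge}, which copies an edge of $\bar H[F]$ leaving its label. If $|F|=1$, the root is a leaf. The targets of the return edges are specified below.

\case{Case 2: $Y$ is fair.} Add a $Y$-fan with root $\hat g$ whose return edges lead to vertices of $H'$. Complete all its vertices into $H'$. The width bound and (S2) follow as in Case~1. Every inner vertex reaches $\hat g$, by (P1) and the return edges. Also, $\hat g$ reaches every vertex of the fan. Hence $\hat g$ lies on a loop with label set exactly $Y$. This loop is fair, which gives (S3).

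\case{Case 3: $Y$ is not fair.} Then $c\leq l$. Let $D=Y\cap G_c$. The scheme $H_0/(D\setminus\{g\})$ is transient, and $Y\setminus D$ meets at most $l-1$ of $G_1,\dots,G_l$. Apply Lem.~\ref{lem:transient} to it and add isolated exits for $T$. This gives a deterministic transient $(Y\setminus D,T\cup D)$-scheme $H''$ of width at most $l$, which we use in place of $H'$. As before, let $\hat x$ be the exit of $H''$ labelled $x$ for $x\in D$, and a fresh vertex for $x\in Y\setminus D$. All these vertices become inner.

By (S3), $H$ has a fair loop. Let $F\subseteq Y$ be its label set. By (S2), $F$ satisfies some pair $c'$. Pick $g'\in F\cap G_{c'}$. For each $x\in Y\setminus\{g'\}$ we add one edge $\hat x\xrightarrow{\sigma}\hat y$. If $x\notin F$, it copies the first edge of a shortest path to $F$ in $\bar H$. If $x\in F$, it copies the first edge of a shortest path to $g'$ in $\bar H[F]$. Further, add an $F$-fan with root $\hat g'$ whose return edges lead to vertices $\hat y$ with $y\in F$. Complete all $\hat x$ and all fan vertices into $H''$. The result is deterministic and has width at most $l+2$.

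Every inner vertex reaches some $\hat x$, and hence $\hat g'$. Every fan vertex lies on a closed walk through $\hat g'$ with labels in $F$. Together these walks form a loop with label set exactly $F$, which gives (S3).

For (S2), a closed walk with a label in $D$ is good by \eqref{eq:good}. If it has no such label and contains an inner vertex of $H''$, then it lies in $H''$ and is good. Any other closed walk uses only the selected edges $\hat x\to\hat y$, tree edges and return edges. Without $\hat g'$, these edges form an acyclic graph, so the walk contains $\hat g'$. From $\hat g'$ they lead only to labels in $F$. Hence the walk satisfies pair $c'$.
\end{proof}

Both constructions take polynomial time. Including the splitting step, each call makes at most two recursive calls, on disjoint label sets whose union is a proper subset of $Y$. So there are $O(n)$ calls. Their inputs are no larger than $H$, and their outputs are deterministic with at most $(l+2)n$ vertices. The remaining work in a call is polynomial. In Lem.~\ref{lem:compress} it includes at most two uses of Lem.~\ref{lem:transient} and one search for a fair loop. Together with Lem.~\ref{lem:schemes}, this proves the first part of Thm.~\ref{thm:memory}.

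\begin{remark}
Suppose that the plant has a generalized B\"uchi condition, i.e., $G_i=X$ for all $i\leq l$. Then $D=Y$ in Lem.~\ref{lem:transient}, so that lemma yields width one. Case~3 cannot occur, since supersets of non-empty fair sets are fair. The same induction therefore gives memory $2$, for all $l$ and $k$.
\end{remark}

\subsection{The Example Revisited}\label{sec:lower}

The next proposition gives the second part of Thm.~\ref{thm:memory}. For $k>1$ we pad the specification with pairs $\langle\emptyset,\emptyset\rangle$.

\begin{proposition}\label{prop:lower}
Every finite-memory solution of the instance in Sec.~\ref{sec:example} has at least $l+2$ memory states.
\end{proposition}

\begin{proof}
Let $V$ be the set of vertices labelled $x_0$ in the closed-loop graph. We show that $|V|\geq l+2$. A \emph{trip} is a non-empty path from $V$ to $V$ with no intermediate vertex in $V$. For $j\in[0;l+1]$, let $E_j$ be the graph on $V$ whose edges are the trips that visit no $w_i$ with $i>j$. Choose a bottom component $K_{l+1}$ of $E_{l+1}$. Then, for $j=l,\dots,0$, choose a bottom component $K_j\subseteq K_{j+1}$ of $E_j$. This is possible because $E_j\subseteq E_{j+1}$.

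\step{No vertex of $K_j$ enables an $\alpha_i$ with $i>j$.} Otherwise the trip $\alpha_i\beta$ from this vertex belongs to $E_j$. It ends in $K_j$, so trips in $E_j$ extend it to a closed walk. This walk avoids $G_c$ for $c>j$. It contains $u_i$, so it meets $R_c$ for $c\leq j$. Hence it is not good, contradicting (i).

\step{Some vertex of $K_j$ enables $\alpha_j$.} We use downward induction. A run that reaches $K_{l+1}$ visits no other vertices of $V$ afterwards. By (ii) and (i), it has a continuation that is fair and good, and thus visits $w_{l+1}\in G_l$ infinitely often. By fairness, this continuation also visits $R_l=\{u_{l+1}\}$. This settles $j=l+1$.

Now let $j\leq l$, and suppose that no vertex of $K_j$ enables $\alpha_j$. By the first claim, all trips from $K_j$ start with some $\alpha_i$, $i<j$, and therefore belong to $E_j$. So no edge of $E_{j+1}$ leaves $K_j$, which implies $K_j=K_{j+1}$. But $K_{j+1}$ enables $\alpha_{j+1}$, contradicting the first claim.

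\smallskip
The two claims give $\emptyset\neq K_0\subsetneq K_1\subsetneq\dots\subsetneq K_{l+1}\subseteq V$.
\end{proof}

\begin{remark}\label{rem:obliging}
View $M_l$ as a game graph in which player~0 owns only $x_0$. Keep the strong condition with its $d=l+1$ pairs, and use the weak B\"uchi condition that $u_{l+1}$ recurs. The supervisor of Sec.~\ref{sec:example} is a gracious strategy. The proof above still applies, with the case $j=l+1$ now immediate. Hence obliging games can require $d+1$ memory states even for a single weak pair, and no bound in terms of $l$ alone holds for them.
\end{remark}

\subsection{Algorithm}\label{sec:algorithm}

Our results give the following procedure for a supervisory instance.
\begin{compactenum}
\item Build the game $\Gc$ of Def.~\ref{def:game} with $e=l$.
\item Solve $\Gc$ with any algorithm for Rabin games. If player~0 loses, no supervisor exists (Thm.~\ref{thm:game}).
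\item Otherwise, turn a memoryless winning strategy into a total scheme (Prop.~\ref{prop:sound}).
\item Make this scheme deterministic and of width at most $l+2$ (Lem.~\ref{lem:compress}), and read off the supervisor (Lem.~\ref{lem:schemes}).
\end{compactenum}

\smallskip
Steps 1, 3 and 4 take polynomial time, and control patterns are never enumerated. Majumdar, Sa\u{g}lam and Thejaswini \cite{MST} solve Rabin games with $n'$ vertices, $m'$ edges and $d$ pairs in time $\tilde O(m'n'(d!)^{1+o(1)})$ and polynomial space, where $\tilde O$ hides polylogarithmic factors. With their algorithm, the existence of a supervisor is decided in time
\[
 \tilde O\big(mn\,((l+k)!)^{1+o(1)}\big)
\]
and polynomial space. A supervisor with memory $l+2$ is then obtained in additional polynomial time.

Under the Exponential Time Hypothesis, Rabin games cannot be solved in time $2^{o(d\log d)}$ times a polynomial \cite{Calude,Casares}. By Prop.~\ref{prop:converse}, the same holds for supervisory instances with $d=l+k$, even when $k=1$. More generally, the two reductions preserve the number of pairs exactly. Hence any bound of the form ``a function of $d$ times a polynomial'' holds for Rabin games iff it holds for Streett/Rabin supervisor synthesis.

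\end{document}
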